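# The approximation threshold of robust balanced assignment with sum costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust balanced assignment problem with sum costs, every entry of an $n\times n$ matrix costs the sum of a row vector and a column vector. We seek an assignment whose largest range of costs, over all coordinates, is minimal. The dimension is part of the input. Ficker, Spieksma and Woeginger gave a 2-approximation algorithm, excluded ratios below $4/3$ (unless P = NP), and left the gap open. We improve both bounds. Unless P = NP, no constant ratio below 2 is achievable in polynomial time. On the other hand, for every fixed integer $m\ge2$ and all $n\ge m$, ratio $2-m/n$ is achievable in polynomial time. The order $1/n$ of this gain is best possible: unless FPT = W[1], the constant $m$ cannot be replaced by any computable, nondecreasing, unbounded function of $n$. The exponent of our running time is $O(m\log^2m)$, and under the Exponential Time Hypothesis an exponent $\Omega(m/\log m)$ is necessary.

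**Keywords** Balanced optimization · Assignment problem · Sum costs · Approximation · Parameterized complexity

**Mathematics Subject Classification** 90C27 · 68Q17 · 68W25

## 1 Introduction

We study how well a balanced assignment can be approximated when its vector costs have a sum structure. We are given a vector $\mathbf a(i)\in\mathbb Q^d$ for each row $i$ and a vector $\mathbf b(j)\in\mathbb Q^d$ for each column $j$ of an $n\times n$ matrix. Entry $(i,j)$ has the cost-vector

$$\mathbf c(i,j)=\mathbf a(i)+\mathbf b(j).$$

An *assignment* $A$ is a set of entries that matches the rows one-to-one with the columns. Its *imbalance* is

$$\Delta_{\max}(A)=\max_{1\le k\le d}\Big(\max_{(i,j)\in A}c_k(i,j)-\min_{(i,j)\in A}c_k(i,j)\Big).$$

The *robust balanced assignment problem with sum costs* asks for an assignment of minimum imbalance. We write OPT for this minimum and $N\ge dn$ for the length of the input.

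Each coordinate can be read as a scenario, and the objective is then the spread of the selected costs in the worst scenario. The sum structure arises when parts of two kinds are assembled in pairs and their errors add up. Kamura and Nakamori (2014) met the problem in lens production.

### 1.1 Related literature

Martello et al. (1984) introduced balanced optimization with scalar costs. Ficker et al. (2018) extend their framework to vector costs. For every problem with a polynomial time feasibility oracle, they give an exact polynomial time algorithm for fixed $d$, and a 2-approximation for arbitrary $d$ (their Theorem 2). They show that the factor 2 is optimal, unless P = NP, for several problems, including assignment with general vector costs. For sum costs, their reduction excludes only ratios below $4/3$ (their Theorem 10 and Corollary 3), and they point out the remaining gap. We know of no later work that narrows it.

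The problem with sum costs is also a geometric one, namely bottleneck matching under translation in the $\ell_\infty$-norm (see Sect. 2). Efrat et al. (2001) give algorithms for bottleneck matching under translation in the plane. A standard way of approximating such problems is to align reference points, for instance centroids; see Alt et al. (1997) and Klein and Veltkamp (2005). In our setting this known idea already gives ratio $2-2/n$, so our algorithm is of interest for $m>2$. Lower bounds in terms of the dimension are known for other distances under translation: see Chan (2023) for the Hausdorff distance and Bringmann et al. (2024) for the earth mover's distance.

We use several known tools. The analysis of our algorithm combines the classical optimality of oppositely sorted assignments with the region growing argument from graph partitioning (Leighton and Rao 1999). Our reduction is inspired by the familiar fact that, for a prime $p$, any two cyclic shifts of $\mathbb Z_p$ form a Hamiltonian cycle in $K_{p,p}$. Our lower bound on the exponent starts from a theorem of Marx (2010), in the form proved by Karthik et al. (2024).

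### 1.2 Our results

We obtain the following results for the robust balanced assignment problem with sum costs, where $d$ is part of the input.

- For every integer $m$ with $2\le m\le n$, ratio $2-m/n$ is achievable in time $N^{O(m\log^2m)}$ (Sect. 3.2). The algorithm extends to other problems with sum costs and prescribed degrees, such as perfect matching in general graphs (Sect. 3.3).
- Unless P = NP, no polynomial time algorithm has a constant ratio below 2, or even ratio $2-n^{-\delta}$ for a fixed $0<\delta<1$ (Sect. 4.2). This raises the bound $4/3$ to the optimal constant.
- Let $\mu$ be a computable nondecreasing integer function with $0\le\mu(n)\le n$. If FPT $\ne$ W[1], then ratio $2-\mu(n)/n$ is achievable in polynomial time if and only if $\mu$ is bounded (Sect. 4.2).
- Under the Exponential Time Hypothesis (ETH), ratio $2-m/n$ requires time $N^{\Omega(m/\log m)}$ for all large fixed $m$. The exponent of our algorithm is then optimal up to a factor $O(\log^3m)$ (Sect. 4.2).

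## 2 The framework

Our algorithm works in the oracle setting of Martello et al. (1984) and Ficker et al. (2018). The ground set $X$ consists of the $n^2$ entries, and $\mathcal F$ is a nonempty family of *feasible* assignments. Given $Y\subseteq X$, the *feasibility oracle* returns in polynomial time a member of $\mathcal F$ contained in $Y$, or reports that there is none. Here OPT denotes the smallest imbalance in $\mathcal F$. In the problem of Sect. 1, and in all our hardness results, every assignment is feasible and the oracle is bipartite matching.

For an assignment $A$ and a point $\mathbf z\in\mathbb R^d$, let

$$\operatorname{rad}(A,\mathbf z)=\max_{(i,j)\in A}\|\mathbf c(i,j)-\mathbf z\|_\infty .$$

Then

$$\Delta_{\max}(A)=2\min_{\mathbf z}\operatorname{rad}(A,\mathbf z).\tag{1}$$

The minimum is attained at the *midpoint* of $A$, which lies halfway between the smallest and the largest cost of $A$ in each coordinate. If all assignments are feasible, (1) says that OPT$/2$ is the $\ell_\infty$ bottleneck distance under translation between the points $\mathbf a(i)$ and the points $-\mathbf b(j)$. Our upper and lower bounds therefore hold for that problem too.

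For a given $\mathbf z$, we can find in polynomial time a feasible assignment $A_{\mathbf z}$ that minimizes $\operatorname{rad}(\cdot,\mathbf z)$. We add the entries to $Y$ in order of their distance from $\mathbf z$ until the oracle succeeds. By (1),

$$\Delta_{\max}(A_{\mathbf z})\le 2\operatorname{rad}(A,\mathbf z)\qquad\text{for all }A\in\mathcal F.\tag{2}$$

It therefore suffices to find a good point $\mathbf z$. For example, all assignments have the same average cost-vector $\bar{\mathbf z}$, and $\operatorname{rad}(A,\bar{\mathbf z})\le(1-1/n)\Delta_{\max}(A)$. This gives the ratio $2-2/n$ mentioned above.

## 3 Algorithms for robust balanced problems with sum costs

The idea is as follows. In each coordinate separately, we match the rows and columns in opposite sorted order, and we take the middle of the resulting range of costs. Suppose that this point is a poor center for an optimal assignment. Then, in some coordinate, the optimal assignment differs from the sorted one by a long step in one direction, while all its steps in the other direction are short. This forces a sparse cut: after exchanging a few rows, the sorted order falls into two large parts that the optimal assignment does not connect. We guess the exchanged rows, sort within the parts, and repeat. In total, only $O(m\log^2m)$ rows have to be guessed.

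### 3.1 Partitions and splits

A *block* $(I,J)$ is a nonempty set $I$ of rows together with a set $J$ of equally many columns. A *partition* $\mathcal P$ is a collection of blocks that contains every row and every column exactly once. The *trivial* partition has one block. An assignment *respects* $\mathcal P$ if it matches $I$ with $J$ for every block $(I,J)$.

The *$k$-order* of a block with $s$ rows lists its rows $i_1,\dots,i_s$ and its columns $j_1,\dots,j_s$ such that

$$a_k(i_1)\ge\dots\ge a_k(i_s),\qquad b_k(j_1)\le\dots\le b_k(j_s).$$

Ties are broken in an arbitrary but fixed way. Let $\ell_k$ and $u_k$ be the smallest and the largest of the values $c_k(i_r,j_r)$, taken over all blocks of $\mathcal P$ and all positions $r$. The *center* $\mathbf z(\mathcal P)$ has the coordinates $z_k=(\ell_k+u_k)/2$. The first lemma is the classical property of sorted assignments.

**Lemma 1** *If $A$ respects $\mathcal P$, then for every coordinate $k$,*

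$$\min_{e\in A}c_k(e)\le\ell_k\le u_k\le\max_{e\in A}c_k(e).$$

*Proof* Fix a block and a position $r$ in its $k$-order. The $r$ rows $i_1,\dots,i_r$ cannot all be matched with the columns $j_1,\dots,j_{r-1}$. Hence $A$ contains an entry of cost at least $c_k(i_r,j_r)$. Likewise, the columns $j_1,\dots,j_r$ cannot all be matched with the rows $i_1,\dots,i_{r-1}$. Hence $A$ contains an entry of cost at most $c_k(i_r,j_r)$. □

A *split* of $\mathcal P$ is specified by a block $(I,J)$ with $s$ rows, a coordinate $k$, a position $1\le r<s$ in the $k$-order, and an $r$-element set $I'\subseteq I$ different from $\{i_1,\dots,i_r\}$. It replaces the block by

$$(I',\{j_1,\dots,j_r\})\quad\text{and}\quad(I\setminus I',\{j_{r+1},\dots,j_s\}).$$

The *size* of the split is $\min\{r,s-r\}$. Its *weight* is the positive integer

$$|I'\setminus\{i_1,\dots,i_r\}|=|\{i_1,\dots,i_r\}\setminus I'|.$$

The next lemma shows that a poor center yields a split of large size and small weight.

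**Lemma 2** *Let $1\le h\le n$ be an integer, and let $\eta=(n/h)^{1/h}-1$. Suppose that $A$ respects $\mathcal P$ and that*

$$\operatorname{rad}(A,\mathbf z(\mathcal P))>\Big(1-\frac1{8h+2}\Big)\Delta_{\max}(A).\tag{3}$$

*Then $\mathcal P$ has a split of some size $\sigma\ge h$ and of weight at most $\eta\sigma$, such that $A$ respects the resulting partition.*

*Proof* Write $\Delta=\Delta_{\max}(A)$ and $\mathbf z=\mathbf z(\mathcal P)$. If $\Delta=0$, then Lemma 1 gives $\operatorname{rad}(A,\mathbf z)=0$, contrary to (3). Thus $\gamma:=\Delta/(4h+1)$ is positive.

By (3), there are an entry $e\in A$ and a coordinate $k$ with $|c_k(e)-z_k|>\Delta-\gamma/2$. Negating coordinate $k$ of all vectors and reversing all $k$-orders negates $z_k$. It does not change the available splits, their sizes or their weights. So we may assume that

$$c_k(e)>z_k+\Delta-\gamma/2 .$$

Since $A$ has imbalance $\Delta$, every $e'\in A$ satisfies $c_k(e')>z_k-\gamma/2$. Lemma 1 gives $\ell_k>z_k-\gamma/2$, and hence $u_k=2z_k-\ell_k<z_k+\gamma/2$. It follows that

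$$c_k(e')>u_k-\gamma\ \text{ for all }e'\in A,\qquad c_k(e)>u_k+\Delta-\gamma=u_k+4h\gamma.\tag{4}$$

Consider the block that contains $e$, in its $k$-order, and let $s$ be its number of rows. Within this block, $A$ consists of the entries $(i_r,j_{\pi(r)})$ for a permutation $\pi$ of $\{1,\dots,s\}$. Let $r^*$ be the position of the row of $e$. Put $y_r=b_k(j_r)$, so that $y_1\le\dots\le y_s$. We have

$$y_{\pi(r)}-y_r=c_k(i_r,j_{\pi(r)})-c_k(i_r,j_r)\ge c_k(i_r,j_{\pi(r)})-u_k .$$

Therefore (4) implies

$$y_{\pi(r)}>y_r-\gamma\ \text{ for all }r,\qquad y_{\pi(r^*)}>y_{r^*}+4h\gamma.\tag{5}$$

We now define $4h+1$ candidate splits. For $t=0,\dots,4h$, let $\theta_t=y_{r^*}+t\gamma$, and let $s_t$ be the number of positions $r$ with $y_r\le\theta_t$. By (5), we have $r^*\le s_t<\pi(r^*)$. Let

$$w_t=|\{r:\ \pi(r)\le s_t<r\}|.$$

As $\pi$ is a permutation, $w_t$ also equals the number of positions $r$ with $r\le s_t<\pi(r)$. Position $r^*$ is one of these, so $w_t\ge1$. Split number $t$ uses position $s_t$, and its set $I'$ consists of the rows that $A$ matches with $j_1,\dots,j_{s_t}$. This split has weight $w_t$, and $A$ respects the resulting partition.

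Suppose that $\pi(r)\le s_t<r$. Then $y_{\pi(r)}\le\theta_t<y_r$, and (5) gives $y_r<\theta_t+\gamma$ and $y_{\pi(r)}>\theta_t-\gamma$. Thus $s_t<r\le s_{t+1}$ if $t<4h$, and $s_{t-1}<\pi(r)\le s_t$ if $t>0$. Consequently,

$$1\le w_t\le s_{t+1}-s_t\quad(t<4h),\qquad 1\le w_t\le s_t-s_{t-1}\quad(t>0).\tag{6}$$

In particular, the numbers $s_t$ increase strictly, so that $s_h\ge h$ and $s-s_{3h}\ge h$. We distinguish two cases.

- Suppose that $s_{2h}\le s/2$. The $h$ ratios $s_{t+1}/s_t$ with $h\le t<2h$ have product $s_{2h}/s_h\le n/h$. So one of them is at most $1+\eta$. The corresponding split $t$ has size $s_t\ge h$. By (6), its weight is at most $s_{t+1}-s_t\le\eta s_t$.
- Suppose that $s_{2h}>s/2$. The $h$ ratios $(s-s_{t-1})/(s-s_t)$ with $2h<t\le3h$ have product $(s-s_{2h})/(s-s_{3h})\le n/h$. So one of them is at most $1+\eta$. The corresponding split $t$ has size $s-s_t\ge h$. By (6), its weight is at most $s_t-s_{t-1}\le\eta(s-s_t)$.

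In both cases we have found the required split. □

### 3.2 The approximation algorithm

Algorithm 1 receives an instance and an integer $m$ with $2\le m\le n$. It builds a list $Z$ of points and tries each of them. The list depends on the costs, but not on $\mathcal F$.

**Algorithm 1**

1. Set $h:=\lfloor n/(5m)\rfloor$ and $W:=20m\,(\log_2(10m))^2$.
2. If $h<\ln(10m)$, let $Z$ consist of the midpoints of all $n!$ assignments.
3. Otherwise, enumerate all sequences of splits that start from the trivial partition and have total weight at most $W$, including the empty sequence. Let $Z$ consist of the centers of the resulting partitions.
4. For each $\mathbf z\in Z$, compute $A_{\mathbf z}$ as in Sect. 2.
5. Output an assignment $A_{\mathbf z}$ of smallest imbalance.

**Lemma 3** *The list $Z$ is computed in time $N^{O(m\log^2m)}$. For every assignment $A$, it contains a point $\mathbf z$ with*

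$$\operatorname{rad}(A,\mathbf z)\le\Big(1-\frac m{2n}\Big)\Delta_{\max}(A).$$

*Proof* First assume that $h<\ln(10m)$. Then $n<5m(h+1)=O(m\log m)$, and so $n!\le n^{O(m\log m)}$. The midpoint of $A$ gives radius $\Delta_{\max}(A)/2$, which suffices because $m\le n$.

Now assume that $h\ge\ln(10m)$. Then $h\ge1$, and hence $n/h\le10m$. Since $e^x-1\le2x$ for $0\le x\le1$, the number $\eta$ in Lemma 2 satisfies

$$\eta\le\frac{2\ln(10m)}h .$$

Fix an assignment $A$. Start from the trivial partition, and apply Lemma 2 as long as (3) holds. Every split increases the number of blocks, so the process stops. The center $\mathbf z$ of the final partition satisfies

$$\operatorname{rad}(A,\mathbf z)\le\Big(1-\frac1{8h+2}\Big)\Delta_{\max}(A)\le\Big(1-\frac m{2n}\Big)\Delta_{\max}(A),$$

because $8h+2\le10h\le2n/m$.

To see that $\mathbf z\in Z$, we bound the total weight of these splits. At each split, mark the rows of the smaller new block (either block in case of a tie). When a row receives its $t$-th mark, its new block has at least $h$ and at most $n/2^t$ rows. Hence every row receives at most $\log_2(n/h)$ marks. The sizes of the splits therefore add up to at most $n\log_2(n/h)$, and their weights add up to at most

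$$\eta\,n\log_2\frac nh\le2\,\frac nh\,\ln(10m)\log_2(10m)\le W .$$

Thus Step 3 enumerates this sequence.

It remains to count the sequences. In a given partition there are at most $n$ choices for the block and the position together, and $d$ choices for the coordinate. A split of weight $w$ is then determined by the $w$ rows that leave $\{i_1,\dots,i_r\}$ and the $w$ rows that enter it. So there are at most $dn^{2w+1}\le(dn^3)^w$ splits of weight $w$. An integer $v\ge0$ can be written as an ordered sum of positive integers in at most $2^v$ ways. Hence at most $(2dn^3)^v$ sequences have total weight $v$. Summing over $v\le W$ gives $(dn)^{O(m\log^2m)}$ sequences, and each is generated and processed in polynomial time. □

**Theorem 1** *Consider sum costs and a nonempty family $\mathcal F$ of assignments with a polynomial time feasibility oracle. For every integer $m$ with $2\le m\le n$, Algorithm 1 finds a feasible assignment of imbalance at most $(2-m/n)\,\mathrm{OPT}$ in time $N^{O(m\log^2m)}$.*

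*Proof* Apply Lemma 3 to an optimal feasible assignment, and then use (2). Steps 4 and 5 take polynomial time for each point of $Z$. □

### 3.3 Other problems with sum costs

Let $G=(V,E)$ be a graph with a vector $\mathbf a(v)$ at each vertex, and let edge $\{v,w\}$ cost $\mathbf a(v)+\mathbf a(w)$. A family of feasible edge sets has *prescribed degrees* if there are numbers $D(v)$ such that every feasible set has exactly $D(v)$ edges at each vertex $v$. Perfect matchings and 2-factors are examples. Imbalance and radius are defined for edge sets just as for assignments.

**Corollary 1** *Consider a nonempty family of edge sets with sum costs, prescribed degrees and a polynomial time feasibility oracle. Let $n=\sum_vD(v)$. For every integer $m$ with $2\le m\le n$, a feasible set of imbalance at most $(2-m/n)\,\mathrm{OPT}$ can be found in time $N^{O(m\log^2m)}$.*

*Proof* For each vertex $v$, create $D(v)$ rows and $D(v)$ columns, all with vector $\mathbf a(v)$. An optimal edge set yields an assignment with the same set of cost-vectors: for each of its edges $\{v,w\}$, match an unused row of $v$ with an unused column of $w$, and an unused row of $w$ with an unused column of $v$. By Lemma 3, the list $Z$ of this matrix contains a point within distance $(1-m/(2n))\,\mathrm{OPT}$ of all these vectors. For each $\mathbf z\in Z$, use the oracle as in Sect. 2 to find a feasible edge set of smallest radius around $\mathbf z$. The best of these sets has the required imbalance. □

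## 4 The complexity of robust balanced assignment with sum costs

From now on every assignment is feasible. All our lower bounds come from one reduction, which starts from the following problem.

**Problem:** BINARY CONSTRAINT SATISFACTION (2-CSP)

**Instance:** A simple graph $H=(V,E)$ with $q\ge1$ edges, each with a fixed orientation; a finite nonempty alphabet $\Sigma$; a relation $R_e\subseteq\Sigma\times\Sigma$ for each $e\in E$.

**Question:** Is there a labeling $f:V\to\Sigma$ with $(f(x),f(y))\in R_e$ for every edge $e=(x,y)$?

### 4.1 The reduction

With sum costs, all assignments have the same total cost. An expensive entry must therefore be compensated by the other entries. To obtain a gap close to 2, we spread this compensation thinly over many entries. Cyclic shifts modulo a prime allow all letters of the alphabet to use the same rows and columns for this purpose, which keeps $n$ small.

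**Theorem 2** *Given an instance of 2-CSP with $q$ edges and a prime $p\ge|\Sigma|$, one can construct, in time polynomial in $p$ and the size of the instance, an instance of the robust balanced assignment problem with sum costs such that:*

1. *$n=q(2p-1)$ and $d=O(n^2)$, and all row and column vectors have integer coordinates in $[-p,p]$;*
2. *if the 2-CSP instance has answer YES, then $\mathrm{OPT}\le p$;*
3. *if it has answer NO, then $\mathrm{OPT}\ge2p-1$.*

*Proof* We identify $\Sigma$ with a subset of $\mathbb Z_p$. For $\xi\in\mathbb Z_p$, let $\langle\xi\rangle$ be its representative in $\{0,\dots,p-1\}$. A *line* is a row or a column.

A *port* is a pair $P=(e,v)$, where $e$ is an edge and $v$ is one of its ends; we say that $P$ is a port *at* $v$. Each port $P$ has

- $p$ *outer* lines $\mathrm{out}(P,\xi)$ with $\xi\in\mathbb Z_p$, and
- $p-1$ *inner* lines $\mathrm{in}(P,j)$ with $j\in\mathbb Z_p\setminus\{0\}$.

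Let $e=(x,y)$. In port $(e,x)$, the outer lines are rows and the inner lines are columns. In port $(e,y)$, the outer lines are columns and the inner lines are rows. Thus every edge contributes $2p-1$ rows and $2p-1$ columns.

There are three kinds of entries. An *internal* entry joins an outer line and an inner line of the same port. A *link* joins $\mathrm{out}((e,x),\alpha)$ and $\mathrm{out}((e,y),\beta)$, where $e=(x,y)$ and $(\alpha,\beta)\in R_e$. All other entries are called *forbidden*.

The vectors have two kinds of coordinates.

- There is a *penalty coordinate* for each forbidden entry. The row and the column of this entry have value $p$, and all other lines have value 0.
- There is a *consistency coordinate* $(P,Q,\alpha,\beta)$ for each ordered pair of distinct ports $P,Q$ at the same vertex, and each ordered pair of distinct $\alpha,\beta\in\mathbb Z_p$. Let $g=(\beta-\alpha)^{-1}$ in $\mathbb Z_p$, and put $\varphi(\xi)=\langle g(\xi-\beta)\rangle$ and $\psi(j)=\langle gj\rangle$. The lines of $P$ and $Q$ have the values in the table below, and all other lines have value 0.

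| Line | $\mathrm{out}(P,\xi)$ | $\mathrm{in}(P,j)$ | $\mathrm{out}(Q,\xi)$ | $\mathrm{in}(Q,j)$ |
|---|---|---|---|---|
| Value | $\varphi(\xi)$ | $-\psi(j)$ | $\varphi(\xi)-p$ | $p-\psi(j)$ |

There are at most $n^2+(2qp)^2=O(n^2)$ coordinates, so the first statement holds.

We record three facts about a consistency coordinate. First, the choice of $g$ gives

$$\varphi(\alpha)=p-1,\qquad\varphi(\beta)=0.\tag{7}$$

Second, $\varphi(\xi+j)$ equals either $\varphi(\xi)+\psi(j)$ or $\varphi(\xi)+\psi(j)-p$. Hence

$$\varphi(\xi+j)-\psi(j)\in\{\varphi(\xi),\ \varphi(\xi)-p\}.\tag{8}$$

Third, $P$ and $Q$ belong to different edges, so no link joins them. A link that uses an outer line of $P$ or $Q$ therefore costs exactly the value of that line.

Assume first that the 2-CSP instance has a solution $f$. For every port $P=(e,v)$ and every $j\ne0$, match $\mathrm{in}(P,j)$ with $\mathrm{out}(P,f(v)+j)$. The only line of $P$ that remains is $\mathrm{out}(P,f(v))$. For every edge, match the remaining lines of its two ports. Since $f$ is a solution, this entry is a link. We obtain an assignment $A$ without forbidden entries.

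In a penalty coordinate, every entry of $A$ costs 0 or $p$. Now consider a consistency coordinate $(P,Q,\alpha,\beta)$, where $P$ and $Q$ are ports at $v$, and let $t=\varphi(f(v))$. In both $P$ and $Q$, the internal entry of $A$ on inner line $j$ costs $\varphi(f(v)+j)-\psi(j)$. By (8), this is $t$ or $t-p$. The link at $P$ costs $t$, the link at $Q$ costs $t-p$, and all other entries of $A$ cost 0. Since $0\le t<p$, all these costs lie in $[t-p,t]$. Hence $\Delta_{\max}(A)\le p$, which proves the second statement.

Conversely, assume that some assignment $A$ has $\Delta_{\max}(A)<2p-1$. A forbidden entry of $A$ would cost $2p$ in its own penalty coordinate, where the other $n-1\ge1$ entries of $A$ would cost 0. So $A$ has no forbidden entry. In every port $P$, the $p-1$ inner lines are therefore matched with outer lines of $P$. Exactly one outer line remains, say $\mathrm{out}(P,f_P)$, and $A$ covers it by a link.

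Suppose that two ports $P,Q$ at the same vertex have $f_P=\alpha\ne\beta=f_Q$. In coordinate $(P,Q,\alpha,\beta)$, by (7), the link at $P$ costs $p-1$ and the link at $Q$ costs $-p$. Then $\Delta_{\max}(A)\ge2p-1$, a contradiction.

So all ports $P$ at a vertex $v$ have the same value $f_P$, which we call $f(v)$. Isolated vertices receive arbitrary labels. For every edge $e=(x,y)$, the link of $A$ between its two ports shows that $(f(x),f(y))\in R_e$. Thus the 2-CSP instance has answer YES, which proves the third statement. □

### 4.2 Consequences for approximation

The instances of Theorem 2 satisfy $n<2qp$, and hence

$$\Big(2-\frac{2q}n\Big)p<2p-1.\tag{9}$$

An algorithm whose ratio on these instances is at most $2-2q/n$ therefore decides 2-CSP. The results below differ in the source problem and in the choice of $p$. By a *prime just above* an integer $M\ge2$ we mean a prime in $[M,2M]$. Such a prime exists by Bertrand's postulate, and it can be found in time polynomial in $M$.

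**Corollary 2** *Unless P = NP, the robust balanced assignment problem with sum costs has no polynomial time algorithm with ratio $2-\varepsilon$ for a fixed $0<\varepsilon\le1$, even for integer data of absolute value $O(1/\varepsilon)$. Under the same assumption, it has no polynomial time algorithm with ratio $2-n^{-\delta}$ for a fixed $0<\delta<1$.*

*Proof* Graph 3-colorability is NP-complete (Garey and Johnson 1979), and it is a special case of 2-CSP with $|\Sigma|=3$. For the first claim, take a prime $p$ just above $\lceil1/\varepsilon\rceil+2$. Then $(2-\varepsilon)p<2p-1$.

For the second claim, take a prime $p$ just above $(2q)^{\lceil1/(1-\delta)\rceil}$. Then $p\ge3$, and the reduction is polynomial. Since $n\ge p$, we have $n^{1-\delta}\ge2q$. Thus $2-n^{-\delta}\le2-2q/n$, and (9) applies. □

We can now determine the order of the best possible gain over the factor 2.

**Theorem 3** *Assume that FPT $\ne$ W[1]. Let $\mu$ be a computable nondecreasing integer function with $0\le\mu(n)\le n$. The robust balanced assignment problem with sum costs has a polynomial time algorithm with ratio $2-\mu(n)/n$ if and only if $\mu$ is bounded.*

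*Proof* Suppose that $\mu$ is bounded by an integer $m\ge2$. We use Theorem 1 if $n\ge m$, and complete enumeration otherwise.

Now suppose that $\mu$ is unbounded and that such an algorithm exists. Deciding whether a graph $G$ has a clique on $\kappa\ge2$ vertices is W[1]-complete with parameter $\kappa$ (Downey and Fellows 1995). This question is an instance of 2-CSP with $H=K_\kappa$ and $\Sigma=V(G)$, in which every relation is the adjacency relation of $G$. Here $q=\binom\kappa2$.

Compute the least $n_0\ge2$ with $\mu(n_0)\ge2q$. This number depends only on $\kappa$. Apply Theorem 2 with a prime $p$ just above $\max\{|\Sigma|,n_0\}$. Then $n\ge n_0$, and so $\mu(n)\ge2q$. By (9), the algorithm decides the clique instance. The total time is a polynomial of fixed degree in $|\Sigma|$, $q$ and $n_0$, plus the time for computing $n_0$. Hence FPT = W[1], a contradiction. □

Finally, we consider the exponent in Theorem 1. ETH states that, for some $\varepsilon>0$, 3SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. We use the following result (Marx 2010; Karthik et al. 2024, Theorem 1.5). Under ETH, there are constants $\lambda>0$ and $\kappa_0$ such that, for every fixed even $\kappa\ge\kappa_0$, 2-CSP on 3-regular simple bipartite graphs with $\kappa$ vertices cannot be solved in time $O(|\Sigma|^{\lambda\kappa/\log\kappa})$.

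**Theorem 4** *Under ETH there is a constant $\lambda'>0$ such that, for every sufficiently large fixed $m$, no algorithm for the robust balanced assignment problem with sum costs achieves ratio $2-m/n$ on all instances with $n\ge m$ in time $O(N^{\lambda'm/\log m})$.*

*Proof* Let $\kappa$ be the largest even integer with $3\kappa\le m$. A 3-regular graph on $\kappa$ vertices has $q=3\kappa/2$ edges, so $2q\le m$. Apply Theorem 2 with a prime $p$ just above $\max\{|\Sigma|,m\}$. Then $n\ge m$. As $m$ is fixed, we have $n=O(|\Sigma|)$ and $N=O(dn\log p)=O(|\Sigma|^4)$.

By (9), an algorithm as in the statement decides the 2-CSP instance in time $O(|\Sigma|^{C}+|\Sigma|^{4\lambda'm/\log m})$, where the absolute constant $C$ accounts for the reduction. For large $m$ we have $\kappa\ge\max\{\kappa_0,m/4\}$ and $C\le\lambda\kappa/\log\kappa$. With $\lambda'=\lambda/16$, the running time is then $O(|\Sigma|^{\lambda\kappa/\log\kappa})$, which contradicts the result quoted above. □

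**Remark 1** The gap in Theorem 2 cannot be widened by even one unit, unless P = NP. For integer data with $\mathrm{OPT}\ge1$, any ratio strictly below 2 gives an imbalance of at most $2\,\mathrm{OPT}-1$. So $\mathrm{OPT}\le p$ can be distinguished from $\mathrm{OPT}\ge2p$ in polynomial time. By Theorem 2, distinguishing $\mathrm{OPT}\le p$ from $\mathrm{OPT}\ge2p-1$ is NP-hard for every fixed odd prime $p$.

**Remark 2** Ficker et al. (2018, Remark 1) raise the possibility that their two 2-approximation algorithms have a better ratio on sum costs, and they rule this out for one of the two. By Corollary 2, the other one has no better constant ratio either, unless P = NP.

## 5 Conclusion

Unless P = NP, the best constant approximation ratio for robust balanced assignment is 2, with or without sum costs. The sum structure does help in the next term. Every fixed multiple of $1/n$ can be gained in polynomial time, and no more than that, in the sense of Theorem 3, unless FPT = W[1]. Under ETH, the best exponent of the running time for ratio $2-m/n$ lies between $\Omega(m/\log m)$ and $O(m\log^2m)$. Its exact order remains open.
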